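\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\In}{\mathit{In}}
\newcommand{\After}{\mathit{After}}
\newcommand{\nil}{\mathit{nil}}

\begin{document}

\title{On the Parameterized Complexity of\\ Term Indexing and Formula Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies indexes for matching queries on terms, taking the number $k$ of distinct variables as the parameter.
It is shown that, for $k=o(\log n/\log\log n)$, a variable-free term of size $n$ can be preprocessed in $n^{1+o(1)}$ time so that the $\occ$ subterms that syntactically match a given pattern of size $m$ are listed in $mn^{o(1)}+O(\occ)$ time with high probability.
Variables stand for arbitrary terms and may occur any number of times.
A deterministic index is given for the reverse problem, in which the patterns are stored and all terms obey a common size bound.
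On a pointer machine, the space and time overheads of instance retrieval cannot both be polylogarithmic, even for two variables.
Under the orthogonal vectors conjecture, no comparable index exists for associative, commutative, or associative-commutative matching with a sufficiently large constant number of variables.
\end{abstract}

\section{Introduction}

\emph{Term indexing} is a basic component of theorem provers, rewriting systems, and logic programming systems \cite{srv01}.
The problem is to preprocess a large collection of terms so that those matching a query can be found without examining the whole collection.
A term with variables is called a \emph{pattern}, and it matches the terms obtained from it by substituting for the variables.
For example, $x^2+x$ matches $(a+b)^2+(a+b)$ but does not match $a^2+b$.

The same problem arises in math search, where a user asks for all subformulas of a given shape in a library \cite{kohlhase06}.
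With this application in mind, Akutsu, Tamura, and Takasu \cite{akutsu13} proposed the number of variables as a parameter for matching and unification (see also the journal version \cite{akutsu17}).
They considered associative and commutative functions, and a combination of unification with tree edit distance.
Their results concern the comparison of two terms.
A search engine, however, cannot afford even one comparison per stored formula.
We therefore ask whether a small number of variables makes it possible to search without scanning.

Many term indexes are in use, including discrimination trees, path indexes, and substitution trees \cite{graf95,srv01}.
In the worst case, they inspect a constant fraction of the stored terms.
Matching automata avoid this, but their size can be exponential \cite{hoffmann82}.
Indexing a tree for patterns with repeated variables has been studied by means of pushdown automata \cite{travnicek12}.
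For patterns without repeated variables, there is an index of linear size \cite{janousek14}.
Its query time depends on the numbers of occurrences of the variable-free pieces of the pattern, which can be linear in the text even when there is no answer.
Tree pattern matching algorithms \cite{cole99,ramesh92} read the entire text for each pattern.

The closest worst-case results are on strings.
The errata trees of Cole, Gottlieb, and Lewenstein \cite{cole04} handle a constant number of don't care characters with polylogarithmic overhead.
See \cite{bille11,kociumaka25} for later trade-offs and \cite{afshani16,cohen19} for lower bounds.
A don't care character is a variable that occurs once and stands for one letter.
Baker's index \cite{baker96} allows repeated variables, but only one-to-one renaming.
To our knowledge, no index of almost linear size with sublinear worst-case query time was known for general term patterns with a constant number of variables.

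In this paper, we give such an index.
Writing $k$ for the number of distinct variables in a pattern and $\occ$ for the number of answers, we show the following results:
\begin{itemize}
\item[(i)] For $k\le \log n/\log\log n$, a variable-free term of size $n$ has a randomized index, built in $nF$ time, that lists the subterms syntactically matching a pattern of size $m$ in $mF+O(\occ)$ time, where $F=2^{O(\sqrt{k\log n\log\log n})}$ (Thm.~\ref{thm:sub} and Cor.~\ref{cor:sub}).
\item[(ii)] There is a deterministic index with similar overhead for finding the stored patterns that match a variable-free query, when all terms obey a common size bound (Thm.~\ref{thm:gen}).
\item[(iii)] On a pointer machine, retrieving instances from terms of total size $N$ requires an overhead of $2^{\Omega(\sqrt{\log N})}$ in space or time, already for $k=2$ (Thm.~\ref{thm:pm}).
Thus repeated variables are harder than don't care characters.
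\item[(iv)] Under the orthogonal vectors conjecture, (i) extends neither to $O(\log n)$ variables, nor to associative, commutative, or associative-commutative functions with a sufficiently large constant $k$ (Thm.~\ref{thm:ov}).
\end{itemize}
The main result (i) also gives an index for the ordered tree edit distance with variables of \cite{akutsu13}, for fixed $k$ and fixed distance (Cor.~\ref{cor:ed}).
Retrieval of unifiable terms, with variables on both sides, is left open.

From errata trees we take the idea of grouping stored objects by where they leave a reference object.
Two further difficulties arise for terms.
First, a stored term does not determine the positions of the variables of a future query.
We move each variable down to one of a few canonical positions.
Second, a subterm equal to the value of a variable may come either from that variable or from an explicit part of the query.
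We store both readings when the equality is rare, and use the equality to eliminate the variable when it is frequent.

\section{Matching and Retrieval}

A \emph{term} is built from function symbols, constants, and variables, and is identified with a rooted ordered tree.
Its \emph{size} $|t|$ is the number of nodes.
A variable-free term is called \emph{ground}.
We write $t\sigma$ for the result of applying a substitution $\sigma$ to $t$, and $\{x/w\}$ for the substitution of $w$ for $x$.
A term $S$ is an \emph{instance} of a pattern $P$ if $S=P\sigma$ for some $\sigma$, in which case $P$ \emph{matches} $S$.
An \emph{occurrence} of $P$ in $T$ is a node whose subterm is an instance of $P$.
Equality is syntactic except in Section~\ref{sec:ac}.

\begin{example}
Let $T=f(f(a,g(a)),g(f(a,g(a))))$.
The pattern $f(x,g(x))$ has three occurrences in $T$: two by $\{x/a\}$ and one by $\{x/f(a,g(a))\}$.
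The pattern $f(x,x)$ has none.
\end{example}

In the algorithms, we assume that there is only one non-constant symbol, the pair $\langle s,t\rangle$.
We write $[t_1,\ldots,t_r\mid w]$ for $\langle t_1,\langle t_2,\ldots\langle t_r,w\rangle\ldots\rangle\rangle$.
To justify the assumption, encode $f(t_1,\ldots,t_r)$, where $r\ge0$, recursively as
\begin{equation}\label{eq:enc}
\langle\langle\#,f\rangle,[t_1,\ldots,t_r\mid\nil]\rangle
\end{equation}
with new constants $\#$ and $\nil$, and leave variables unchanged.
This increases sizes by a constant factor and preserves instances.
It also preserves the occurrences of every pattern other than a single variable, because $\#$ prevents matches at auxiliary nodes.
A single variable occurs everywhere and needs no index.

A \emph{position} is a word over $\{1,2\}$ describing a path from the root.
The subterm and the symbol of $t$ at position $p$ are denoted by $t|_p$ and $t(p)$.
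We write $p\preceq q$ if $p$ is a prefix of $q$, including the case $p=q$.
The child with the larger subterm is \emph{heavy} (ties are broken arbitrarily), and the other child is \emph{light}.
Edges to heavy children partition the nodes into \emph{heavy paths}, and a root-to-leaf path meets $O(\log|t|)$ of them.
We \emph{order} the positions of a term by the preorder traversal that visits the light child first.
We let $\infty$ come after all positions.

The \emph{blocks} of a list are the intervals corresponding to the nodes of a balanced binary tree over it.
In a list of length $\ell$, each element lies in $O(\log\ell)$ blocks, and each interval has a \emph{decomposition} into $O(\log\ell)$ disjoint blocks.

We use the word RAM and assume $k\ge1$.
``With high probability'' means that, for each query chosen independently of the random choices in the preprocessing, the failure probability is at most any prescribed inverse polynomial in the input size.

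\section{Instance Retrieval}\label{sec:inst}

In \emph{instance retrieval}, we preprocess a multiset $I_0$ of ground terms of total size $N$.
A query is a pattern with at most $k$ variables, and asks for its instances in $I_0$.
We fix a trade-off parameter $B$ with $2\le B\le N$, and let $\lambda=k+\log N$.

The index is a tree whose nodes are triples $(I,\Pi,r)$.
Here $I\subseteq I_0$, $0\le r\le k$, and $\Pi$ assigns to some numbers $i\in\{r+1,\ldots,k\}$ a position $\pi_i$ that exists in every term of $I$.
Such a number $i$ is called a \emph{pin}.
The root is $(I_0,\emptyset,k)$.
We reserve variables $y_1,\ldots,y_k$, and call all other variables \emph{free}.
A pattern $P$ is \emph{admissible} at $(I,\Pi,r)$ if $P|_{\pi_i}=y_i$ for each pin $i$, no other reserved variable occurs in $P$, and $P$ has at most $r$ free variables.
If $P$ is admissible and $S=P\sigma$, then $y_i\sigma=S|_{\pi_i}$.
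Hence the value of $y_i$ for each stored term is known during preprocessing.

First we define the \emph{majority term} $R$ of a node, starting at the root position.
At a position $p$, we apply the first applicable rule below.
\begin{enumerate}
\item If, for some pin $i$, more than half of the terms $S\in I$ satisfy $S|_p=S|_{\pi_i}$, let $R(p)=y_i$ for one such $i$.
\item If more than half of the terms have the same symbol $f$ at $p$, let $R(p)=f$. If $f$ is the pair symbol, continue at $p1$ and $p2$.
\item Let $R(p)=\bot$, a new constant.
\end{enumerate}
Every position of $R$ exists in more than half of the terms, and thus
\begin{equation}\label{eq:R}
|R|\cdot|I|<2\sum_{S\in I}|S|.
\end{equation}

A term $S$ \emph{agrees} with $R$ at $p$ if $p$ exists in $S$ and either $S(p)=R(p)$, or $R(p)=y_i$ and $S|_p=S|_{\pi_i}$.
Let $d(S)$ be the first position of $R$ at which $S$ does not agree, or $\infty$ if there is none.
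A finite $d(S)$ exists in $S$, since $S$ agrees at all its proper ancestors.
For a position $p$ of $R$, a pin $i$, and a symbol $f$, define
\begin{align*}
\In(p)&=\{S\in I: d(S)\ne\infty,\ p\preceq d(S)\},\\
\After(p)&=\{S\in I: d(S)\text{ comes after the whole subtree of }p\},\\
V(p,i)&=\{S\in\In(p): S|_p=S|_{\pi_i}\},\\
A(p,f)&=\{S\in I: d(S)=p,\ S(p)=f\}.
\end{align*}
We call $V(p,i)$ \emph{large} if $|V(p,i)|>|I|/B$, and \emph{small} otherwise.
List the large classes in the order of $p$, breaking ties by $i$.
For a large class, let $W(p,i)$ be $V(p,i)$ minus all earlier large classes.
Let $A'(p,f)$ be $A(p,f)$ minus all large classes.

\begin{lemma}\label{lem:size}
Each $S\in I$ belongs to at most $k$ classes $V(p,i)$, and there are fewer than $kB$ large classes.
The sets $W(p,i)$ and $A'(p,f)$ are pairwise disjoint, and each has at most $|I|/2$ elements.
\end{lemma}
\begin{proof}
The subterms of $S$ at the ancestors of $d(S)$ have distinct sizes, so at most one of them equals $S|_{\pi_i}$.
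This gives the first two claims.
Disjointness is immediate from the definition.

If $R(p)$ is not a variable, then $|V(p,i)|\le|I|/2$ because rule 1 did not apply.
If $R(p)$ is a variable, every term of $V(p,i)$ disagrees at the leaf $p$, and fewer than half of the terms do so.
Likewise, $|A(p,f)|<|I|/2$ if $R(p)\ne\bot$.
If $R(p)=\bot$, then $|A(p,f)|\le|I|/2$ because rule 2 did not apply.
\qed
\end{proof}

We sort $I$ and each $W(p,i)$ by $d(S)$.
Then $\After(e)$ is an interval of $I$, and $W(p,i)\cap\In(e)$ is an interval of $W(p,i)$, for every position $e$.
For a heavy path $H=(h_1,\ldots,h_\ell)$ of $R$, listed from the top, and a block $J$ of $[1,\ell]$, define
\[
G(H,J)=\bigl\{S\in\In(h_1): \max\{j: h_j\preceq d(S)\}\in J\bigr\}.
\]
Let $\Pi-i$ denote $\Pi$ without pin $i$, and let $\Pi+h$ denote $\Pi$ with the new pin $r$ and $\pi_r=h$.
The node $(I,\Pi,r)$ has the following children, where empty sets are omitted.
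\begin{itemize}
\item The \emph{halving children} are all $(W(p,i),\Pi,r)$ and $(A'(p,f),\Pi,r)$.
\item The \emph{small children} are $(V(p,i),\Pi,r)$ for all small classes.
\item The \emph{reducing children} are $(X,\Pi-j,r)$ for each pin $j$ and each block $X$ of $I$ or of some $W(p,i)$.
If $r>0$, they also include $(X,\Pi,r-1)$ for each block $X$ of $I$, and $(G(H,J),\Pi+h_b,r-1)$ for each $H$ and $J=[b,c]$.
\end{itemize}
The position $h_b$ exists in each $S\in G(H,J)$ because $h_b\preceq d(S)$.
Passing to a reducing child decreases $2r+|\Pi|$.
Hence a path of the index has at most $2k$ reducing steps and at most $\log N$ other steps, of which at most $\log_B N$ lead to small children.

Next we describe the query algorithm.
For $a\le b$, let $C_{a,b}$ be $R|_{h_a}$ with the subterm at $h_b$ replaced by $y_r$.
Inside the procedure, $Eliminate(Y,i,w)$ does nothing if $y_i$ occurs in $w$.
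Otherwise, it calls $Retrieve(X,\Pi-i,r,P\{y_i/w\})$ for each block $X$ in the decomposition of the interval $Y$.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
\>Procedure $Retrieve(I,\Pi,r,P)$\\
\>\>{\bf if} $I=\emptyset$ or $|P|>N$ {\bf then return};\\
\>\>{\bf if} $P=R$ {\bf then} output $\{S\in I:d(S)=\infty\}$ and {\bf return};\\
\>\>$e\leftarrow$ the first position of $R$ with $P(e)\ne R(e)$;\\
\>\>{\bf if} $P(e)$ is a free variable $x$ {\bf then}\\
\>\>\>{\bf for all} $X$ in the decomposition of $\After(e)$ {\bf do}\\
\>\>\>\>$Retrieve(X,\Pi,r-1,P\{x/R|_e\})$;\`(a)\\
\>\>\>Let $H=(h_1,\ldots,h_\ell)$ be the heavy path with $e=h_a$;\\
\>\>\>{\bf for all} $J=[b,c]$ in the decomposition of $[a,\ell]$ {\bf do}\\
\>\>\>\>$Retrieve(G(H,J),\Pi+h_b,r-1,P\{x/C_{a,b}\})$;\`(b)\\
\>\>\>{\bf return};\\
\>\>{\bf if} $P(e)=y_i$ {\bf then} $Eliminate(\After(e),i,R|_e)$\`(c)\\
\>\>{\bf else if} $R(e)=y_i$ {\bf then} $Eliminate(\After(e),i,P|_e)$;\`(d)\\
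\>\>{\bf if} $P(e)=y_i$ and $V(e,i)$ is small {\bf then}\\
\>\>\>$Retrieve(V(e,i),\Pi,r,P)$ and {\bf return};\`(e)\\
\>\>{\bf if} $P(e)=y_i$ {\bf then} $Retrieve(W(e,i),\Pi,r,P)$\`(f)\\
\>\>{\bf else} $Retrieve(A'(e,P(e)),\Pi,r,P)$;\`(g)\\
\>\>{\bf for all} large $V(p,j)$ with $p\preceq e$ and $P|_p\ne y_j$ {\bf do}\\
\>\>\>$Eliminate(W(p,j)\cap\In(e),j,P|_p)$.\`(h)
\end{tabbing}

\begin{lemma}\label{lem:correct}
If $P$ is admissible, $Retrieve(I,\Pi,r,P)$ outputs each instance of $P$ in $I$ exactly once, and outputs nothing else.
\end{lemma}
\begin{proof}
We use induction on the height of the node.
The claim is clear when the procedure returns in its first two lines.
Otherwise, each recursive call goes to a child with a pattern that is admissible there and is an instance of $P$.
Hence only instances of $P$ are output.
The calls in (a), (c), and (d) use disjoint parts of $\After(e)$.
The remaining calls use disjoint parts of $\In(e)$, by Lemma~\ref{lem:size} and because (h) excludes the class used in (f).
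Hence nothing is output twice.

It remains to show that each $S=P\sigma$ in $I$ is an instance of the pattern of some call whose set contains $S$.
We use the following observation:
\begin{quote}
$(*)$ If $z\sigma=w\sigma$ for a variable $z$ and a term $w\ne z$, then $z$ does not occur in $w$, and $P\{z/w\}\sigma=S$.
\end{quote}
Since $P$ and $R$ coincide before $e$, the term $S$ agrees with $R$ before $e$.
Thus $S$ is in $\After(e)$ or in $\In(e)$.

Suppose that $S\in\After(e)$.
Then $(P|_e)\sigma=S|_e=(R|_e)\sigma$.
As $P(e)\ne R(e)$, one of these two symbols is a variable, and $(*)$ applies to (a), (c), or (d).

Suppose that $S\in\In(e)$ and $P(e)$ is a free variable $x$.
Then $S\in G(H,J)$ for one of the blocks $J=[b,c]$ in (b).
The positions in the subtree of $h_a$ but outside the subtree of $h_b$ precede $h_b$, because light children are visited first.
Therefore $S$ agrees with $R$ at all of them.
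Setting $y_r\sigma=S|_{h_b}$ gives $x\sigma=S|_e=C_{a,b}\sigma$, and $(*)$ applies.

Finally, suppose that $S\in\In(e)$ and $P(e)$ is not a free variable.
If $P(e)=y_i$, then $S\in V(e,i)$, and (e) finds $S$ if this class is small.
If it is large, $S$ lies in $W(e,i)$ or in an earlier $W(p,j)$.
If $P(e)$ is not a variable, then $d(S)=e$: either $e$ is a leaf of $R$, or $R(e)$ is the pair symbol and differs from $S(e)=P(e)$.
So $S$ lies in $A'(e,P(e))$ or in some $W(p,j)$.

The sets $W(e,i)$ and $A'(e,P(e))$ are handled by (f) and (g).
In both remaining cases, $p$ is an ancestor of $d(S)$ that does not come after $e$, so $p\preceq e$.
Moreover $P|_p\ne y_j$, since $P(p)$ is the pair symbol if $p\ne e$, and $P(e)\ne y_j$ if $p=e$.
As $S\in V(p,j)$, we have $y_j\sigma=S|_{\pi_j}=S|_p=(P|_p)\sigma$.
Hence $(*)$ applies to (h).
\qed
\end{proof}

The substitutions can make a pattern much larger than the query, so we do not write the patterns out.
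The proof of the following lemma is given in Appendix A1.

\begin{lemma}\label{lem:impl}
Allow $|R|\lambda^{O(1)}$ additional preprocessing time at each node.
Suppose that query patterns of size $O(N)$, each with at most $k$ variables, are vertices of a DAG of size $m=O(kN)$.
After $m\lambda^{O(1)}$ time spent on the DAG, each call of $Retrieve$ for these queries can be executed in $B\lambda^{O(1)}$ time, excluding recursive calls and output.
With high probability, all the calls are executed correctly.
\end{lemma}

\begin{theorem}\label{thm:inst}
Ground terms of total size $N$ can be preprocessed in $N\lambda^{O(k+\log_B N)}$ time and space so that, with high probability, the instances of a pattern of size $m$ with at most $k$ variables are counted in $m\lambda^{O(1)}+(B\lambda)^{O(k)}$ time and listed in $O(\occ)$ additional time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:size}, a term of a node belongs to at most one halving child and at most $k$ small children.
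It belongs to $O(\lambda^2)$ reducing children, because it lies in $O(\log N)$ blocks and $O(\log^2N)$ sets $G(H,J)$.
A path from the root along nodes containing a fixed term is therefore determined by its length and by the places and choices of its non-halving steps.
There are at most $2k+\log_BN$ such steps, each with $O(\lambda)$ places and $O(\lambda^2)$ choices.
So each term belongs to $\lambda^{O(k+\log_BN)}$ nodes.

We give equal subterms equal identifiers in advance.
At each node, we construct $R$ top-down and compare each term with $R$.
By (\ref{eq:R}), this and the construction of the sets take $\lambda^{O(1)}\sum_{S\in I}|S|$ time.
The preprocessing bound follows.

A call of $Retrieve$ makes at most one call to a non-reducing child, which has at most half as many terms.
It makes $O(kB\log N)$ calls to reducing children.
Since a path has at most $2k$ reducing steps, there are $(B\lambda)^{O(k)}$ calls in total.
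Each output set is a precomputed list, stored with its length.
The theorem now follows from Lemmas~\ref{lem:correct} and~\ref{lem:impl}.
\qed
\end{proof}

For constant $k$, a suitable $B$ makes both overheads $2^{O(\sqrt{\log N\log\log N})}$.
This is close to optimal in the pointer machine model of \cite{chazelle90}.
There, an index is a rooted directed graph of constant outdegree whose vertices each name at most one stored term.
A query must explore the graph from the root and reach a vertex for each answer.
Space is the number of vertices, time is the number of visited vertices, and other computation is free.
The index above fits this model when children are kept in search trees.
The proof of the following theorem is given in Appendix A2.

\begin{theorem}\label{thm:pm}
A pointer machine index for instance retrieval with two variables and query time $O(m2^{\sqrt{\log N}/3}+\occ)$ needs $\Omega(N2^{\sqrt{\log N}/3})$ space for infinitely many $N$.
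\end{theorem}

\section{Subterm Retrieval}

In \emph{subterm retrieval}, we preprocess one ground term $T$ of size $n$, and a query asks for all occurrences of a pattern.
A library of formulas is a special case, obtained by adding a common root.
We cannot apply Thm.~\ref{thm:inst} to all subterms of $T$, since their total size can be quadratic.
Instead, we store a smaller family of pieces of $T$.

\begin{theorem}\label{thm:sub}
Let $2\le B\le n$ and $\lambda=k+\log n$.
A ground term of size $n$ can be preprocessed in $n\lambda^{O(k+\log_Bn)}$ time and space so that, with high probability, the occurrences of a pattern of size $m$ with at most $k$ variables are counted in $m(B\lambda)^{O(k)}$ time and listed in $O(\occ)$ additional time.
\end{theorem}
\begin{proof}
We may assume that $m\le n$ and that the pattern $P$ is not a variable.
The \emph{level} of a node $z$ of $T$ is $\lfloor\log_2|T|_z|\rfloor$.
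At most one child has the level of its parent, so the nodes of each level form disjoint downward paths.
The subtrees below different paths of one level are disjoint.
Hence the subtrees below all these paths have total size $O(n\log n)$.

Consider such a maximal path $z_1,\ldots,z_L$.
For $s<L$, let $c_s=\langle\delta,U\rangle$, where the constant $\delta\in\{1,2\}$ is the direction from $z_s$ to $z_{s+1}$, and $U$ is the subterm at the other child of $z_s$.
For a position $\alpha$ of $P$ of length $\ell$, define $q_1,\ldots,q_\ell$ in the same way along the path from the root of $P$ to $\alpha$.

Given an occurrence at $z_a$, follow the path $z_a,z_{a+1},\ldots$ inside $P$.
Either we reach a variable at some position $\alpha$ (\emph{type 1}), or we reach $z_L$ at a non-variable position $\alpha$ (\emph{type 2}).
The occurrence determines its type and $\alpha$.
We use one index of Thm.~\ref{thm:inst} for each type.
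Below, $x'$ and $x''$ are new variables.

For type 2, we store $[T|_{z_L},c_{L-1},\ldots,c_1\mid\nil]$ for each path.
For each non-variable position $\alpha$, we query
\[
[P|_\alpha,q_\ell,\ldots,q_1\mid x'].
\]
It matches the term of a path iff $\ell<L$ and $z_{L-\ell}$ is an occurrence of type 2 with position $\alpha$.

For type 1, the value of the variable $x=P(\alpha)$ is the subterm at a node of the path.
Any other occurrence of $x$ would put this value inside a subterm hanging off the path, which has a lower level.
So $x$ occurs only once in $P$, and there are at most $k$ choices of $\alpha$.
For such an $\alpha$, the node $z_a$ is an occurrence of type 1 with position $\alpha$ iff $a+\ell\le L$ and one substitution maps $q_1,\ldots,q_\ell$ to $c_a,\ldots,c_{a+\ell-1}$.

For each $s\in[1,L-1]$, let $g$ be the largest power of two dividing $s$.
We call $[s-g+1,s+g-1]$ the \emph{window} of $s$, and store
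\[
\bigl\langle[c_s,c_{s-1},\ldots,c_{s-g+1}\mid\nil],\
[c_{s+1},\ldots,c_{\min(s+g-1,L-1)}\mid\nil]\bigr\rangle.
\]
For each choice of $\alpha$ and each $j\in[1,\ell]$, we query
\[
\bigl\langle[q_j,q_{j-1},\ldots,q_1\mid x'],\ [q_{j+1},\ldots,q_\ell\mid x'']\bigr\rangle.
\]
With $a=s-j+1$, this matches the term of $s$ iff $z_a$ is an occurrence as above and the window of $s$ contains $[a,a+\ell-1]$.
Every nonempty interval of positive integers has exactly one element whose window contains it.
Indeed, the element divisible by the largest power of two has this property.
Two elements cannot lie in each other's windows, since no other number in the window of $s$ is divisible by $g$.
So each occurrence is found once, and it is recovered from $s$ and $j$ in constant time.

Windows with the same $g$ are disjoint.
Hence the stored terms have total size $N=O(n\log^2n)$.
There are $O(km)$ queries, each of size $O(m)$ and with at most $k+1$ variables.
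The list $[q_j,\ldots,q_1\mid x']$ depends only on the first $j$ letters of $\alpha$, and the lists ending in $x''$ for one $\alpha$ share their tails.
Thus all queries are vertices of one DAG of size $O(km)$.
Lemma~\ref{lem:impl} and the analysis of Thm.~\ref{thm:inst} give the bounds.
\qed
\end{proof}

By choosing $\log B=\sqrt{\log n\log\log n/k}$, we have:

\begin{corollary}\label{cor:sub}
For $k\le\log n/\log\log n$, subterm retrieval can be done, with high probability, with preprocessing time $nF$ and query time $mF+O(\occ)$, where $F=2^{O(\sqrt{k\log n\log\log n})}$.
In particular, $F=n^{o(1)}$ if $k=o(\log n/\log\log n)$.
\end{corollary}

Other choices of $B$ are useful for fixed $k$ and $\varepsilon>0$.
A small power of $n$ gives space $n\log^{O(1)}n$ and query time $O(mn^\varepsilon+\occ)$.
A large power of $\log n$ gives space $O(n^{1+\varepsilon})$ and query time $m\log^{O(1)}n+O(\occ)$.

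We can also combine the index with approximate matching.
Following \cite{akutsu13}, let $\hat d_T(P,S)$ be the least number of node insertions, deletions, and replacements that turn $P$ into a pattern matching $S$.
Here the trees are ordered and taken before the encoding (\ref{eq:enc}), and new labels are function symbols or constants.

\begin{corollary}\label{cor:ed}
For fixed $k,d\ge1$, a ground term of size $n$ can be preprocessed in $n^{1+o(1)}$ time so that, given $P$ of size $m$ with at most $k$ variables, its subterms $S$ with $\hat d_T(P,S)\le d$ are listed in $O(m^{O(d)}(n^{o(1)}+\occ))$ time with high probability.
\end{corollary}
\begin{proof}
Apart from the choice of new labels, there are $(m+d)^{O(d)}$ sequences of at most $d$ edit operations.
For each sequence that gives a pattern, put a fresh variable in place of each new label $f$ in (\ref{eq:enc}).
We query the resulting patterns, which have at most $k+d$ variables, and discard repeated answers.
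\qed
\end{proof}

\section{Generalization Retrieval}

In \emph{generalization retrieval}, we store patterns, and a query asks for those that match a given ground term.
This is the problem of finding the rewrite rules or identities that apply to a formula.
The construction of Section~\ref{sec:inst} can be used with the roles exchanged.
The substitutions are then made during preprocessing, and the two overheads change places.
The proof is given in Appendix A3.

\begin{theorem}\label{thm:gen}
Let $2\le B\le n$ and $\lambda=k+\log(nm)$.
Any $n$ patterns, each of size at most $m$ and with at most $k$ variables, can be preprocessed deterministically in $nm(B\lambda)^{O(k)}$ time and space so that those matching a ground term of size at most $m$ are listed in $m\lambda^{O(k+\log_Bn)}+O(\occ)$ time.
\end{theorem}

\section{Associative and Commutative Retrieval}\label{sec:ac}

We now allow one binary function that is associative, commutative, or both, in addition to uninterpreted functions.
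Associative and associative-commutative matching are $W[1]$-hard in $k$ for a single pair of terms \cite{akutsu13}.
We show that indexing is obstructed by commutativity alone as well, and by a single variable in the associative-commutative case.

The \emph{orthogonal vectors conjecture} states that for each $\eta>0$ there is $c$ such that the following problem has no randomized $O(n^{2-\eta})$ time algorithm: given two sets of $n$ vectors in $\{0,1\}^D$ with $D=\lceil c\log n\rceil$, decide whether a vector of the first set is orthogonal to a vector of the second.
It follows from the randomized strong exponential time hypothesis \cite{williams05}.
For $a\ge1$ and $0<\varepsilon\le1$, an \emph{$(a,\varepsilon)$-index} preprocesses ground terms of total size $N$ in $O(N^a)$ time, and decides in $O(m^aN^{1-\varepsilon})$ time, with bounded error, whether a pattern of size $m$ has an instance among them.

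\begin{theorem}\label{thm:ov}
Assume the orthogonal vectors conjecture.
For all $a$ and $\varepsilon$, there is a constant $K$ such that no $(a,\varepsilon)$-index exists for any of the following:
syntactic matching with $K\log N$ variables,
associative-commutative matching with one variable,
associative matching with $K$ variables, and
commutative matching with $K$ variables.
\end{theorem}
\begin{proof}
Let $\gamma=1/(2a)$ and $\delta=\gamma\varepsilon/(2a+2)$.
Let $c$ be given by the conjecture for $\eta=\gamma\varepsilon/3$.
In each case, we map a vector $u$ of the first set to a ground term $S_u$, and a vector $v$ of the second set to a pattern $P_v$.
Both have size at most $m=O(n^\delta)$, and $P_v$ matches $S_u$ iff $u$ and $v$ are orthogonal.

This suffices by the usual splitting argument.
We index the terms in groups of $n^\gamma$, and ask each query in each group, repeating $O(\log n)$ times to reduce the error.
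The total time is
\[
O\bigl((n^{3/2}m^a+n^{2-\gamma\varepsilon}m^{a+1})\log n\bigr)=O(n^{2-\eta}),
\]
which contradicts the conjecture.

For syntactic matching, let $S_u=h(u_1,\ldots,u_D)$.
The $j$-th argument of $P_v$ is $0$ if $v_j=1$, and a fresh variable otherwise.
For an associative-commutative function $+$, let $S_u=b_0+\sum_{u_j=0}b_j$ and $P_v=x+\sum_{v_j=1}b_j$, with distinct constants $b_0,\ldots,b_D$.

For the other two cases, split the coordinates into $k=\lceil3c/\delta\rceil$ nearly equal parts.
Let $\Sigma_1,\ldots,\Sigma_k$ be disjoint sets of constants naming the possible contents of the parts, so that $|\Sigma_i|=O(n^{\delta/3})$.
Let $u^i\in\Sigma_i$ denote the $i$-th part of $u$, and similarly for $v$.

Writing an associative function as concatenation, let $S_u=\$L_1\$\cdots\$L_k\$$ and $P_v=x_0v^1x_1\cdots v^kx_k$.
Here $\$$ is a new constant and $L_i$ lists the elements of $\Sigma_i$ orthogonal to $u^i$.
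There is a match iff $v^i$ occurs in $L_i$ for every $i$.

Finally, let $f$ be commutative and $g$ be uninterpreted.
Comparing the arguments in both orders shows that, for ground terms,
\[
f(g(s,s'),g(t,t'))=f(g(s,t'),g(t,s'))
\quad\text{iff}\quad s=t\ \text{ or }\ s'=t'.
\]
Thus a disjunction of two equations is a single equation of twice their total size plus a constant.
Using a balanced tree, we express a disjunction of $q$ equations of constant size by one equation of size $O(q^2)$.
For a coordinate $j$ in part $i$, apply this to the equations $x_i=b$ for all $b\in\Sigma_i$ having $0$ in coordinate $j$.
We obtain terms $s_j$ and $t_j$ of size $O(n^{2\delta/3})$.
For $\theta_u=\{x_1/u^1,\ldots,x_k/u^k\}$, they satisfy $s_j\theta_u=t_j\theta_u$ iff $u_j=0$.
Let
\[
S_u=h(x_1,\ldots,x_k,s_1,\ldots,s_D)\theta_u,\qquad
P_v=h(x_1,\ldots,x_k,w_1,\ldots,w_D),
\]
where $w_j=t_j$ if $v_j=1$, and $w_j=s_j$ otherwise.
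The first $k$ arguments force the substitution to be $\theta_u$.
The others then match iff $u_j=0$ whenever $v_j=1$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{afshani16}
Afshani, P., Nielsen, J.S.: Data structure lower bounds for document indexing problems. arXiv:1604.06264 (2016)

\bibitem{akutsu17}
Akutsu, T., Jansson, J., Takasu, A., Tamura, T.: On the parameterized complexity of associative and commutative unification. Theoret. Comput. Sci. 660, 57--74 (2017)

\bibitem{akutsu13}
Akutsu, T., Tamura, T., Takasu, A.: On the parameterized complexity of associative and commutative unification. arXiv:1310.0919 (2013)

\bibitem{arvind17}
Arvind, V., Joglekar, P.S., Mukhopadhyay, P., Raja, S.: Randomized polynomial time identity testing for noncommutative circuits. Proc. STOC (2017)

\bibitem{baker96}
Baker, B.S.: Parameterized pattern matching: algorithms and applications. J. Comput. Syst. Sci. 52 (1996)

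\bibitem{bille11}
Bille, P., G{\o}rtz, I.L., Vildh{\o}j, H.W., Vind, S.: String indexing for patterns with wildcards. arXiv:1110.5236 (2011)

\bibitem{chazelle90}
Chazelle, B.: Lower bounds for orthogonal range searching: I. The reporting case. J. ACM 37 (1990)

\bibitem{cohen19}
Cohen-Addad, V., Feuilloley, L., Starikovskaya, T.: Lower bounds for text indexing with mismatches and differences. Proc. SODA (2019)

\bibitem{cole04}
Cole, R., Gottlieb, L.-A., Lewenstein, M.: Dictionary matching and indexing with errors and don't cares. Proc. STOC (2004)

\bibitem{cole99}
Cole, R., Hariharan, R., Indyk, P.: Tree pattern matching and subset matching in deterministic $O(n\log^3n)$-time. Proc. SODA (1999)

\bibitem{graf95}
Graf, P.: Substitution tree indexing. Proc. RTA (1995)

\bibitem{hoffmann82}
Hoffmann, C.M., O'Donnell, M.J.: Pattern matching in trees. J. ACM 29 (1982)

\bibitem{janousek14}
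Janou\v{s}ek, J., Melichar, B., Pol\'ach, R., Poliak, M., Tr\'avn\'{\i}\v{c}ek, J.: A full and linear index of a tree for tree patterns. Proc. DCFS (2014)

\bibitem{kociumaka25}
Kociumaka, T., Radoszewski, J.: Space-efficient $k$-mismatch text indexes. arXiv:2510.26264 (2025)

\bibitem{kohlhase06}
Kohlhase, M., \c{S}ucan, I.: A search engine for mathematical formulae. Proc. AISC (2006)

\bibitem{ramesh92}
Ramesh, R., Ramakrishnan, I.V.: Nonlinear pattern matching in trees. J. ACM 39 (1992)

\bibitem{srv01}
Sekar, R., Ramakrishnan, I.V., Voronkov, A.: Term indexing. Handbook of Automated Reasoning, Chap. 26 (2001)

\bibitem{travnicek12}
Tr\'avn\'{\i}\v{c}ek, J., Janou\v{s}ek, J., Melichar, B.: Indexing ordered trees for (nonlinear) tree pattern matching by pushdown automata. Comput. Sci. Inf. Syst. 9 (2012)

\bibitem{williams05}
Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci. 348 (2005)

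\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{A1. Proof of Lemma~\ref{lem:impl}}

\paragraph{Representation of patterns.}
For each heavy path $(h_1,\ldots,h_\ell)$ of a majority term $R$ and each block $J=[b,c]$ with $c<\ell$, we store $R|_{h_b}$ with the subterm at $h_{c+1}$ replaced by a new variable.
These \emph{contexts} have total size $O(|R|\log^2N)$.
A \emph{basic term} is a subterm of a majority term, of a context, or of a query pattern.
It has at most $k+1$ variables.
We store its size and the number of occurrences of each variable.

We represent the current pattern by an \emph{expression}.
This is a rooted DAG in which each vertex is either a variable, or a basic term together with one outgoing edge for each variable occurring in it.
The value of a vertex of the second kind is obtained by substituting the values of its successors.

To substitute for a variable, we redirect the edges entering its vertex (and the root pointer, if necessary).
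A subterm $R|_e$ needs one new vertex, and so does $P|_p$ once it has been located.
The term $C_{a,b}$ needs $O(\log N)$ new vertices, one for the context of each block in the decomposition of $[a,b-1]$.
There are at most $2k$ substitutions along a path of calls, so expressions have $O(k\log N)$ vertices.
Copying an expression, computing the size of its value, and testing whether a variable occurs in a value thus take $\lambda^{O(1)}$ time.

\paragraph{Fingerprints.}
We need fingerprints that behave well under substitution.
We use the test for sparse noncommutative polynomials of Arvind et al.~\cite{arvind17}, and include a proof of the form needed here.
Let $\mathbb F$ be a finite field, let $L=O(N)$ bound the total size of any two terms to be compared, and let $g=\lceil\log_2L\rceil$.
For $\delta\in\{1,2\}$, let $M_\delta$ be the matrix with diagonal $\xi_0,\ldots,\xi_g$, superdiagonal $\eta_{1,\delta},\ldots,\eta_{g,\delta}$, and zeros elsewhere.
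The elements $\xi_i$ and $\eta_{i,\delta}$ are independent and uniform in $\mathbb F$.
For a word $w$ over $\{1,2\}$, let $M_w$ be the corresponding product.

We claim that a nontrivial linear combination of $M_w$ for at most $L$ distinct words of length at most $L$ vanishes with probability at most $L/|\mathbb F|$.
The entry $(0,l)$ of $M_w$ is
\[
\sum_{1\le p_1<\cdots<p_l\le|w|}
\xi_0^{p_1-1}\eta_{1,w_{p_1}}\xi_1^{p_2-p_1-1}\cdots\eta_{l,w_{p_l}}\xi_l^{|w|-p_l},
\]
which means $\xi_0^{|w|}$ for $l=0$.
Each monomial determines $|w|$, the places $p_i$, and the letters at these places.
Among the words with nonzero coefficients, take those of one length.
Repeatedly choose a place where they differ and keep the smaller part.
After $l\le g$ steps, one word remains.
The monomial given by its length and the chosen places and letters arises from no other word.
So the entry $(0,l)$ of the combination is a nonzero polynomial of degree at most $L$, and the Schwartz--Zippel lemma proves the claim.

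Assign distinct nonzero codes in $\mathbb F$ to all symbols and variables, and let
\[
\phi(t)=\sum_{p\text{ a position of }t}\mathit{code}(t(p))\,M_p.
\]
Let $\phi_0(t)$ be the part of this sum over non-variable positions, and let $\phi_z(t)$ be the sum of $M_p$ over the positions of a variable $z$.
Then
\[
\phi(t\theta)=\phi_0(t)+\sum_z\phi_z(t)\phi(z\theta).
\]
We compute $\phi_0$ and $\phi_z$ for all basic terms bottom-up.
The fingerprints of all vertices of an expression can then be computed with $\lambda^{O(1)}$ field operations.

\paragraph{Locating a position.}
For each basic term and each $i$, we store the node reached by $2^i$ steps to heavy children, if it exists, and the matrix $M_w$ of this path.
By comparing these matrices for decreasing $i$, we find the longest common prefix of the direction words of two heavy paths, starting at any two given nodes.

To follow a part of a heavy path of $R$ inside an expression, we advance by such a common prefix in the current basic term.
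Unless the target has been reached, one of three things happens.
We reach a constant, and the position does not exist.
Or we reach a variable, and continue at the corresponding successor, if there is one.
Or we step to a light child, which halves the size of the current basic term.
This takes $\lambda^{O(1)}$ operations in total.
Since a position $p$ of $R$ is reached through $O(\log N)$ heavy paths, we can locate $P|_p$, or find that it does not exist, within the same bound.

\paragraph{Finding $e$.}
We first test $P=R$ by comparing fingerprints.
Suppose next that the first difference is known to lie in the subtree of $h_1$, the top of a heavy path $(h_1,\ldots,h_\ell)$ of $R$.
Let $h_i=h_1w$.
Then $P$ and $R$ coincide before $h_i$ iff $h_i$ exists in $P$ and the terms $P|_{h_1}$ and $R|_{h_1}$ are equal outside their subterms at $w$.
We test the latter condition by
\[
\phi(P|_{h_1})-M_w\phi(P|_{h_i})=\phi(R|_{h_1})-M_w\phi(R|_{h_i}).
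\]
The claim applies to the difference of the two sides.
We find the largest such $i$ by binary search.
If $P(h_i)\ne R(h_i)$, then $e=h_i$.
Otherwise $e$ lies in the subtree of the light child of $h_i$, and we continue there.
This is repeated $O(\log N)$ times.

The rest of a call consists of scanning fewer than $kB$ large classes and searching in sorted lists and among the children.
A call thus takes $B\lambda^{O(1)}$ field and word operations.
The tests made in an error-free execution do not depend on the random elements, and there are $m(B\lambda)^{O(k)}$ of them.
A field with $2^{O(\lambda^2)}$ elements therefore makes all of them correct with high probability.
Its operations take $\lambda^{O(1)}$ time.
\qed

\subsection*{A2. Proof of Theorem~\ref{thm:pm}}

Let $D$ be a large even number, $q=2^{D/2}$, and $t=\lfloor q/D\rfloor$.
Using a unary function $s$ and a constant $a$, we store the term
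\[
g(s^{u_1}(a),\ldots,s^{u_{2D}}(a))
\]
for each integer vector $u\in[0,q+t)^{2D}$.
There are $\Theta(q^{2D})$ terms, so $N=\Theta(Dq^{2D+1})$ and $\sqrt{\log_2N}=(1+o(1))D$.

A query is given by a nonempty set $X\subseteq\{1,\ldots,D\}$ and an integer vector $b\in[0,q)^{2D}$ with $b_i=b_{D+i}=0$ for $i=\min X$.
Its root symbol is $g$.
For $i\in X$, its $i$-th argument is $s^{b_i}(x)$ and its $(D+i)$-th argument is $s^{b_{D+i}}(y)$.
Every other argument, say the $j$-th, is $s^{b_j}(a)$.
The answers are the stored points of the plane through $b$ spanned by $(1_X,0)$ and $(0,1_X)$, where $1_X$ is the characteristic vector of $X$.
There are at least $t^2$ answers.

Different queries with the same $X$ give disjoint planes.
For $X\ne X'$, the vectors $1_X$ and $1_{X'}$ are linearly independent, so the planes have no common direction.
Hence two queries share at most one answer.
Moreover, $m=O(qD)$ gives $m2^{\sqrt{\log N}/3}\le2^{(5/6+o(1))D}\le t^2$.
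So each of these queries visits $O(\occ)$ vertices.

We now use Chazelle's counting argument \cite{chazelle90}.
In the tree explored by a query, choose one vertex for each answer and list these vertices in preorder.
The distances between consecutive ones sum to $O(\occ)$, so $\Omega(\occ)$ consecutive pairs are at constant distance.
Charge each such pair to its lowest common ancestor.
A vertex reaches only $O(1)$ vertices in a constant number of steps, and each pair of stored terms belongs to at most one query.
Thus each vertex is charged $O(1)$ times over all queries, and the space is
\[
\Omega\bigl((2^D-1)q^{2D-2}t^2\bigr)=\Omega\bigl(N2^{D/2}/D^3\bigr)=\Omega\bigl(N2^{\sqrt{\log N}/3}\bigr).
\]
\qed

\subsection*{A3. Proof of Theorem~\ref{thm:gen}}

A node is again a triple $(I,\Pi,r)$, but $I$ now consists of admissible patterns of size at most $m$.
Each carries the name of the input pattern of which it is an instance.
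The root contains the input patterns and has $\Pi=\emptyset$ and $r=k$.
A query $S$ visits only nodes whose pinned positions exist in $S$.

We define $R$ top-down.
If more than half of the patterns have the same symbol at $p$, and it is not a free variable, then $R(p)$ is that symbol.
Otherwise $R(p)=\bot$.
As in (\ref{eq:R}), $|R|<2m$.
For $P\in I$, let $d(P)$ be the first position of $R$ at which the symbols of $P$ and $R$ differ.
Let $e$ be the first position at which $S$ does not agree with $R$.
Either may be $\infty$.
To \emph{reduce $P$ by $z/w$} means to replace it by $P\{z/w\}$, and to discard it if $z$ occurs in $w$ or the size exceeds $m$.

The patterns with $d(P)=\infty$ equal $R$, and we output them iff $e=\infty$.
If any other $P$ satisfies $S=P\sigma$, then $d=d(P)$ does not come after $e$.
We divide these patterns into three disjoint cases, and describe the children and calls for each.

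\paragraph{Case 1: $e$ comes after the subtree of $d$.}
Then $(P|_d)\sigma=S|_d=(R|_d)\sigma$, so one of $P|_d$ and $R|_d$ is a variable.
Let $z$ be this variable, preferring $P|_d$, and let $w$ be the other term.
By $(*)$, the pattern reduced by $z/w$ still matches $S$.
Note that $z$ and $w$ do not depend on $S$.

We put the patterns for which $z$ is defined into at most $k+1$ lists, according to whether $z$ is free or which $y_i$ it is.
Each list is sorted by the last position in the subtree of $d$.
For each block, we create a child containing the reduced patterns, with $r-1$ or with $\Pi-i$, respectively.
The patterns of this case form a prefix of each list, so the query makes $O(k\log n)$ calls.

\paragraph{Case 2: $d\preceq e$ and $P(d)$ is a free variable $x$.}
For each heavy path $H=(h_1,\ldots,h_\ell)$ and each block $[b,c]$, we create a child with $\Pi+h_c$ and $r-1$.
It contains the patterns that have a free variable $x$ at $d(P)=h_a$ for some $a\in[b,c]$, each reduced by $x/C_{a,c}$.

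For each $H$ meeting the path to $e$, let $j$ be the largest index with $h_j\preceq e$.
The query calls the children for the decomposition of $[1,j]$, making $O(\log^2m)$ calls in total.
In such a call, $h_c\preceq e$, so $h_c$ exists in $S$ and $S$ agrees with $R$ before $h_c$.
Setting $y_r\sigma=S|_{h_c}$ gives $x\sigma=C_{a,c}\sigma$, and $(*)$ applies.

\paragraph{Case 3: $d\preceq e$ and $P(d)$ is not a free variable.}
For each symbol $s$ other than a free variable, let $K(p,s)=\{P\in I:d(P)=p,\ P(p)=s\}$.
These classes are disjoint, and each has at most $|I|/2$ elements by the choice of $R$.
We create a child $(K(p,s),\Pi,r)$ for each of them.

A matching pattern of this case lies in $K(e,S(e))$, or in some $K(p,y_i)$ with $p\preceq e$ and $S|_p=S|_{\pi_i}$.
We call these classes \emph{relevant}.
There are at most $k+1$ of them, since each $i$ allows at most one $p$.
The query calls all relevant classes of size at most $|I|/B$.
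Among the other, \emph{large}, relevant classes, it calls only the first, ordering by $p$ and putting $K(e,S(e))$ last.

If another relevant class $K(p,s)$ is large, the first one has the form $K(p_0,y_i)$ with $p_0\preceq p$.
Each $P\in K(p,s)$ has $P|_{p_0}\ne y_i$, and $S=P\sigma$ implies $y_i\sigma=S|_{p_0}=(P|_{p_0})\sigma$.
Accordingly, for every pair of distinct large classes $K(p_0,y_i)$ and $K(p,s)$ with $p_0\preceq p$, we create a child with $\Pi-i$.
It contains each $P\in K(p,s)$ reduced by $y_i/P|_{p_0}$.
The query calls this child in place of $K(p,s)$, and $(*)$ applies.

\medskip
The calls use disjoint sets of input patterns, reductions only instantiate patterns, and every matching pattern survives in one call.
By induction, each answer is output exactly once and nothing else is output.

Each child with reduced patterns has a smaller value of $2r+|\Pi|$, and each other child has at most half as many patterns.
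A pattern belongs to $O(B+\lambda)$ children of the first kind and at most one of the second kind.
Hence each input pattern has copies in $(B\lambda)^{O(k)}$ nodes.
Each copy costs $mB\lambda^{O(1)}$ preprocessing time.

A call takes $m\lambda^{O(1)}$ time, using identifiers for equal subterms of $S$.
It makes $O(\lambda^2)$ calls to children with reduced patterns, at most $k+1$ calls to classes of size at most $|I|/B$, and at most one further call.
Counting paths as in the proof of Thm.~\ref{thm:inst} gives $\lambda^{O(k+\log_Bn)}$ calls in total.
\qed

\end{document}
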